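# Piecewise Affine Approximation with No Loss of Regularity for Continuous Mappings from $\mathbb R^n$ to $\mathbb R^m$, $n\ge m+2$

Claude

*Autonomous unpublished manuscript*

The extended coderivative of a parametric family of mappings may be much larger than the coderivative of its limit member, so approximation can create multipliers and destroy metric regularity. We prove that this can always be avoided when $n\ge m+2$. Every continuous mapping $f\colon\mathbb R^n\to\mathbb R^m$ is then a locally uniform limit of piecewise affine mappings whose extended coderivative has, at every point and for every multiplier, the same distance from the origin as the basic coderivative of $f$. In the same dimensions, a mapping that is Lipschitzian and approximately covering at a single scale lies within bounded distance of a Lipschitzian piecewise affine mapping that covers at all scales. The whole coderivative cannot always be preserved when $n\ge3$, and the first result fails when $m=n+1\ge4$.

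*Keywords:* Variational analysis; Extended coderivatives; Metric regularity; Piecewise affine approximation; Lipschitz quotient mappings

*Mathematics Subject Classification:* Primary: 49J52, 49J53; Secondary: 41A29, 90C31

## 1 Introduction

Coderivatives describe the stationary points of optimization problems as well as the stability of equations and constraint systems; see [7, 10]. In computations a nonsmooth mapping is replaced by simpler ones, and one needs to know whether this information survives. The appropriate tools are the *extended* normals to moving sets used in [8] and the *extended coderivatives* whose calculus was developed by Mordukhovich and Wang [9]. They collect all limits of dual elements of the approximating objects. The qualification conditions of [9] are stated in these terms, and they can fail for a family although they hold for its limit member.

Earlier work compares extended and basic constructions under assumptions on the family, such as convexity or uniform regularity; see [6] and [7, Section 5.3]. We ask instead whether an *arbitrary* continuous mapping has a family of elementary approximations for which nothing is lost.

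Smoothing does not provide such a family. Mollification leads to convexified derivatives [3], and some spurious critical points are forced on every smooth approximation; see [12] and Example 6.1 below. For one fixed multiplier, the Moreau envelope of the scalarized mapping has the right subgradients [10, Example 10.32]. However, the envelopes for different multipliers are in general not scalarizations of a single mapping.

Our main result, Theorem 5.1, shows that *piecewise affine* mappings do provide such a family if $n\ge m+2$. For every continuous $f\colon\mathbb R^n\to\mathbb R^m$ we construct piecewise affine $f_k\to f$ whose extended coderivative satisfies
$$\operatorname{dist}\big(0;\overline D^*f(x)(y^*)\big)=\operatorname{dist}\big(0;D^*f(x)(y^*)\big)\quad\text{for all }x\in\mathbb R^n,\ y^*\in\mathbb R^m. \tag{1.1}$$
This one sequence preserves the exact bound of metric regularity at every point and creates no spurious multipliers for any composite problem with inner mapping $f$. Theorem 5.3, also for $n\ge m+2$, assumes Lipschitzian behavior and approximate covering at only one scale and yields approximations with controlled Lipschitz constants. It applies to the Lipschitz and uniform quotient mappings of [2]. The closest results known to us are Walsh's construction of open mappings on manifolds [13], which gives no linear rate, and the approximation of planar bi-Lipschitz homeomorphisms by Daneri and Pratelli [4], with a loss in the constants.

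The proof thickens the graph of $f$ in the manner of an infimal convolution and takes a rapidly oscillating selection of the thickened graph. The selection is very regular except where it touches the boundary. The contact set runs along a network with an almost Euclidean length metric, and motion along this network reproduces the regularity of $f$. We borrow the folding of a triangulation onto one simplex from Alexander [1]. The use of disjoint arcs to prescribe a length metric in dimension at least three is also known; cf. [5].

Section 2 contains definitions and preliminaries. Section 3 constructs the oscillating pattern, and Section 4 uses it to regularize a mapping at one scale. Section 5 proves the approximation theorems, and Section 6 shows their limitations. The cases $n=m\ge2$ and $n=m+1$ are left open.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathbb B$ is the closed unit ball, $S$ is the unit sphere of $\mathbb R^m$, and $s_+:=\max\{s,0\}$. *Periodic* means invariant under $\mathbb Z^n$.

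## 2 Basic Definitions and Preliminaries

Let $\widehat N$ and $N$ be the Fréchet and basic (limiting) normal cones, with the corresponding subdifferentials $\widehat\partial$ and $\partial$; see [7, 10]. For continuous $f\colon\mathbb R^n\to\mathbb R^m$ put
$$\widehat D^*f(x)(y^*):=\{x^*\mid (x^*,-y^*)\in\widehat N((x,f(x));\operatorname{gph}f)\},$$
and define $D^*f$ in the same way from $N$. If $f$ is locally Lipschitzian, these two sets equal $\widehat\partial\langle y^*,f\rangle(x)$ and $\partial\langle y^*,f\rangle(x)$.

A sequence $f_k\to f$ is a family indexed by $\{0\}\cup\{1/k\mid k\in\mathbb N\}$. Its *extended coderivative* [9] at the index $0$ is
$$\overline D^*f(x)(y^*):=D^*f(x)(y^*)\ \cup\limsup_{k\to\infty,\ z\to x,\ z^*\to y^*}\widehat D^*f_k(z)(z^*). \tag{2.1}$$
It depends on the sequence, and it does not change if $\widehat D^*f_k$ is replaced by $D^*f_k$.

Define the *rate* of $f$ at $x$ in the direction $e\in S$ by
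$$\mu_f(x,e):=\operatorname{dist}\big(0;D^*f(x)(-e)\big)\in[0,\infty].$$
This function is lower semicontinuous (l.s.c.). We say that $f$ *covers at rate $c$* if
$$f(x)+cs\mathbb B\subset f(x+s\mathbb B) \tag{2.2}$$
for all $x$ and $s>0$. The supremum of those $c\ge0$ for which (2.2) holds for $x$ near $\bar x$ and small $s$ is denoted by $\operatorname{cov}f(\bar x)$. It is the reciprocal of the exact bound of metric regularity and equals $\min_{e\in S}\mu_f(\bar x,e)$; see [10, Theorem 9.43]. We need a directional form of the standard argument behind this criterion.

**Lemma 2.1 (descent from coderivative bounds).** *Let $f$ be continuous, $x\in\mathbb R^n$, $y\in\mathbb R^m$, and $c,\lambda>0$. Suppose that*
$$\mu_f\Big(z,\frac{y-f(z)}{\|y-f(z)\|}\Big)>c\quad\text{whenever }\|z-x\|<\lambda\text{ and }f(z)\ne y.$$
*Then some $z\in x+\lambda\mathbb B$ satisfies $\|y-f(z)\|\le(\|y-f(x)\|-c\lambda)_+$.*

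**Proof.** Let $z$ minimize $\|y-f(\cdot)\|+c\|\cdot-x\|$ over $x+\lambda\mathbb B$. We are done if $f(z)=y$ or $\|z-x\|=\lambda$. Otherwise $(z,f(z))$ locally minimizes the Lipschitzian function $\varphi(z',y'):=\|y-y'\|+c\|z'-x\|$ on $\operatorname{gph}f$. The optimality condition $0\in\partial\varphi+N(\cdot\,;\operatorname{gph}f)$ at this point [10, Theorem 8.15] contradicts the assumption. $\triangle$

A continuous mapping is *piecewise affine* if every compact part of its domain is covered by finitely many convex polytopes on which it is affine. This class is closed under composition, inversion of homeomorphisms, and locally finite maxima and minima. We use [11] for elementary piecewise linear topology. If $g$ is piecewise affine, then
$$\|x^*\|\ge\langle e,g'(x;v)\rangle\quad\text{whenever }x^*\in\widehat D^*g(x)(-e),\ \|v\|\le1. \tag{2.3}$$

An *$\varepsilon$-interpolant* of a $C^1$ mapping on a compact box is a piecewise affine mapping whose difference from it is bounded by $\varepsilon$ and is $\varepsilon$-Lipschitzian. Interpolation on a sufficiently fine standard triangulation gives one.

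## 3 Periodic Open Mappings onto Polytopes

In this section $n\ge m+2$, $Q:=[-1,1]^m$, and $W:=[-1,1]^{n-m}$. Openness of mappings refers to the relative topologies. We start with a model on $Q\times W$ that reaches the boundary of $Q$ only on a prescribed thin set.

**Lemma 3.1 (open mappings with a thin contact set).** *Let $Y\subset W$ be a nonempty, nowhere dense, compact polyhedron, and let $0<r<1$. There is an open piecewise affine mapping $V\colon Q\times W\to Q$ such that $V^{-1}(\operatorname{bd}Q)=\operatorname{bd}(rQ)\times Y$ and $V(u,w)=u/r$ on this set.*

**Proof.** The maximum-norm distance to $Y$ is piecewise affine on $W$. It has finitely many local maximum values, and they are positive because $Y$ is nowhere dense. Let $t(w)$ be a multiple of this distance having no local maximizer with $t<1$. Where $t>0$, it can be decreased by moving toward $Y$. Choose $\gamma>0$ with $\gamma t\le1/8$, and define on $[0,1]\times W$
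$$A:=1-\tfrac14|s-r|-t(w),\qquad B:=\tfrac14(s+1)-\gamma t(w),\qquad \psi(s,w):=\min\{s/r,\max\{A,B\}\}.$$
Then $s/4\le\psi\le\min\{s/r,1\}$, and $\psi=1$ exactly on $\{r\}\times Y$.

We claim that $\psi$ is open as a mapping into $[0,1]$. It suffices to show that it can be decreased locally where $\psi>0$ and increased locally where $\psi<1$.

Let $\psi>0$. If $\psi=s/r$ or $A<B$, decrease $s$. Otherwise $A\ge B>0$, so $t<1$ and we can increase $t$.

Let $\psi<1$. If $\psi=s/r$, then $s<r$, and increasing $s$ increases $s/r$, $A$, and $B$. If $\psi<s/r$ and $t>0$, decrease $t$. If $\psi<s/r$ and $t=0$, then $\psi=A>B$, and we move $s$ toward $r$. The claim follows.

For $s/4\le p\le s/r$ the function
$$\chi_{s,p}(\xi):=\min\{\xi/r,\ p-(s-\xi)/4\}$$
is an increasing bijection of $[0,s]$ onto $[0,p]$, with inverse $\eta\mapsto\max\{r\eta,\ s-4(p-\eta)\}$. Extend it as an odd function and set
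$$V_i(u,w):=\chi_{s,\psi(s,w)}(u_i),\qquad s:=\|u\|_\infty.$$
Then $V$ is piecewise affine, $\|V\|_\infty=\psi$, and $V=u/r$ where $\psi=1$.

To check openness, let $y_k\to V(u,w)$ in $Q$. Choose $(s_k,w_k)\to(s,w)$ with $\psi(s_k,w_k)=\|y_k\|_\infty$. Applying the inverse of $\chi_{s_k,\|y_k\|_\infty}$ to the coordinates of $y_k$ gives $u_k\to u$ with $\|u_k\|_\infty=s_k$ and $V(u_k,w_k)=y_k$. $\triangle$

Next we fold $\mathbb R^n$ onto $Q\times W$ so that the preimage of the contact set follows an almost Euclidean network.

**Lemma 3.2 (folding along a network).** *For every $\theta>0$ there are a periodic open piecewise affine mapping $\Psi=(\Psi_1,\Psi_2)\colon\mathbb R^n\to Q\times W$, a finite union of segments $Y\subset W$, a number $r\in(0,1)$, and a connected periodic polyhedral graph $\Gamma\subset\mathbb R^n$ with the following properties.*

*(i) $\Gamma$ carries a length metric $d_\Gamma$, given by a periodic piecewise constant weight, such that for some constant $M_0$*
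$$\|\gamma-\gamma'\|\le d_\Gamma(\gamma,\gamma')\le(1+\theta)\|\gamma-\gamma'\|+M_0.$$

*(ii) There is a piecewise affine homeomorphism $\iota\colon rQ\times\Gamma\to\Psi^{-1}(rQ\times Y)$ commuting with integer translations such that $\Psi_1(\iota(u,\gamma))=u$ and each $\iota(u,\cdot)$ is $1$-Lipschitzian with respect to $d_\Gamma$.*

**Proof.** Let $(1+\theta')^2=1+\theta$. Choose finitely many unit vectors $\nu_i$ with rational directions whose convex hull contains $(1+\theta')^{-1}\mathbb B$. For each $i$ take a line in the direction $\nu_i$ and all its integer translates. Since $n\ge3$, a generic choice makes distinct lines disjoint. By periodicity their mutual distances are then bounded away from zero.

Let $T$ be the barycentric subdivision of a periodic cubical grid, so fine that each simplex meets at most one line. Translate $T$ so that the lines miss its $(n-2)$-skeleton. A line meeting an $n$-simplex then does so in a chord that joins relative interior points of two facets. Label each vertex by the dimension of the cubical face whose center it is. Every $n$-simplex carries all the labels $0,\dots,n$.

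Choose periodically a relative interior point $\hat\tau$ of each simplex $\tau$. For a facet crossed by a line take the crossing point, and for an $n$-simplex crossed by a line take the midpoint of the chord. Let $\Gamma$ be the union of the segments $[\hat\sigma,\hat\tau]$, where $\sigma$ is an $n$-simplex and $\tau$ is a facet of $\sigma$. This graph is connected and contains all the lines.

Let $\Delta$ be a simplex with vertices $0,\dots,n$. Send $\hat\tau$ to the barycenter of the face of $\Delta$ spanned by the labels of $\tau$, and extend affinely over the derived subdivision of $T$. The resulting mapping takes every $n$-simplex of $T$ homeomorphically onto $\Delta$, and hence it is open.

Choose distinct points $w_0,\dots,w_n\in\operatorname{bd}W$, which is possible since $n-m\ge2$. Piecewise affine homeomorphisms of a polyhedral sphere of dimension at least two act transitively on ordered finite sets of a given size. So there is such a homeomorphism $\operatorname{bd}\Delta\to\operatorname{bd}(Q\times W)$ sending the barycenters of the facets to the points $(0,w_i)$. Extend it conically, sending the barycenter of $\Delta$ to $0$, and let $\Psi$ be the composite mapping. With $Y:=\bigcup_i[0,w_i]$ we have $\Psi^{-1}(\{0\}\times Y)=\Gamma$.

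For $\gamma\in\Gamma\cap\sigma$ put
$$\iota(u,\gamma):=(\Psi|_\sigma)^{-1}(u,\Psi_2(\gamma)).$$
If $r$ is small and $u\in rQ$, then $(u,w_i)$ lies in the image of the relative interior of the $i$th facet. All other points of $rQ\times Y$ are interior to $Q\times W$. Thus the definitions for adjacent simplices agree, and $\iota$ is a piecewise affine homeomorphism onto $\Psi^{-1}(rQ\times Y)$ with $\iota(0,\gamma)=\gamma$.

Let $L\ge1$ bound the speed of $\iota(u,\cdot)$ along the edges. For each edge $I$, triangulate $rQ\times I$ so that $\iota$ is affine on simplices and $\{0\}\times I$ is a subcomplex. If $(0,\gamma)$ is not a vertex, it has a neighborhood covered by simplices that contain the $1$-simplex through it. In this neighborhood the speed of $\iota(u,\cdot)$ is $1$.

Give the weight $L$ to short arcs around the finitely many exceptional points of each edge, and the weight $1$ to the rest. Take the arcs so short that the length of each edge grows by a factor of at most $1+\theta'$. After decreasing $r$, compactness and periodicity yield (ii).

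Finally, write $\gamma'-\gamma=\sum t_i\nu_i$ with $t_i\ge0$ and $\sum t_i\le(1+\theta')\|\gamma'-\gamma\|$. Travel the distance $t_i$ along a line of direction $\nu_i$, for each $i$ in turn. There are boundedly many transfers between lines, each of bounded length. This proves (i). $\triangle$

In the next theorem $T_P(u)$ is the tangent cone to a convex polytope $P$ at $u$.

**Theorem 3.3 (open mappings with almost Euclidean boundary fibers).** *Let $n\ge m+2$, let $P\subset\mathbb R^m$ be a convex polytope with nonempty interior, and let $\theta>0$. There are $M\ge1$ and $M$-Lipschitzian piecewise affine mappings $U\colon\mathbb R^n\to P$ and $d_z\colon\mathbb R^n\to\mathbb R$, $z\in\mathbb R^n$, such that:*

*(i) For every $x$ and $w\in T_P(U(x))$ there is $v$ with $U'(x;v)=w$ and $\|v\|\le M\|w\|$.*

*(ii) $\|x-z\|-M\le d_z(x)\le(1+\theta)\|x-z\|+M$.*

*(iii) If $U(x)\in\operatorname{bd}P$ and $\|x-z\|\ge M$, there is $v$ with $\|v\|\le1$, $U'(x;v)=0$, and $d_z'(x;v)=-1$.*

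**Proof.** Apply Lemma 3.2 and then Lemma 3.1, noting that $Y$ is nowhere dense because $n-m\ge2$. Let $U$ be $V\circ\Psi$ followed by a piecewise affine homeomorphism $Q\to P$. Then $U$ is periodic and open, so $U'(x;\cdot)$ maps onto $T_P(U(x))$. As $x$ varies, these derivatives involve only finitely many linear mappings on finitely many polyhedral cones. Hoffman's error bound for linear systems gives (i).

The set $E:=U^{-1}(\operatorname{bd}P)$ equals $\iota(\operatorname{bd}(rQ)\times\Gamma)$. Let $\pi\colon E\to\Gamma$ be the projection; it moves points by a bounded distance. There is $M_1\ge\sqrt n$ with
$$d_\Gamma(\pi x,\pi x')\le M_1\|x-x'\|_\infty\quad\text{on }E.$$
For nearby points this follows from piecewise affinity and periodicity, and for distant ones from Lemma 3.2(i). Choose a vertex $\gamma_z$ of $\Gamma$ nearest to $z$ and set
$$d_z(x):=\min_{x'\in E}\big\{d_\Gamma(\pi x',\gamma_z)+M_1\|x-x'\|_\infty\big\}.$$
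This function is piecewise affine, is $M_1$-Lipschitzian, and equals $d_\Gamma(\pi x,\gamma_z)$ on $E$. Lemma 3.2(i) gives (ii).

If $x=\iota(u,\gamma)\in E$ is far enough from $z$, then $\gamma\ne\gamma_z$. Keep $u$ fixed and move $\gamma$ toward $\gamma_z$ along a geodesic with unit $d_\Gamma$-speed. Then $x$ moves with speed at most $1$, $U$ stays constant, and $d_z$ decreases at rate $1$. This is (iii). $\triangle$

## 4 Regularization at One Scale

The following theorem turns descent at the unit scale into a coderivative bound at every point. The mapping $f$ in it need not be continuous.

**Theorem 4.1 (from one scale to coderivative bounds).** *Let $n\ge m+2$. There are $\omega_0\in(0,1)$ and $C>0$, depending only on $n$, with the following property. Let $0<\omega\le\omega_0$ and $\varepsilon>0$, and let $f\colon\mathbb R^n\to\mathbb R^m$ and $a\colon\mathbb R^n\times\mathbb R^m\to[-\omega,\omega]$ satisfy:*

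*(a) $\|f(x)-f(x')\|\le\omega$ and $|a(x,u)-a(x',u)|\le\varepsilon$ whenever $\|x-x'\|\le1$.*

*(b) Each $a(x,\cdot)$ is $C^1$, and $\|\nabla_ua\|\le\min\{\omega,\varepsilon/\omega\}$.*

*(c) For all $x$ and $e\in S$ there is $x'\in x+\mathbb B$ with $\|f(x)+e-f(x')\|\le1-a(x,e)$.*

*Then there is a piecewise affine mapping $g$ with $\sup\|g-f\|\le2$ and*
$$\|x^*\|\ge a(x,e)-C\varepsilon\quad\text{for all }x\in\mathbb R^n,\ e\in S,\ x^*\in\widehat D^*g(x)(-e).$$
*Its Lipschitz constant is bounded in terms of $n$, $m$, and $\varepsilon$ only.*

**Proof.** All constants in $O(\cdot)$ below depend only on $n$. We take $\omega_0$ small and a number $K\ge1$ large compared with these constants, and put $C:=2K$.

Interpolating $f$ on a fixed standard triangulation of mesh at most $1$ gives a piecewise affine $f_0$ with $\|f_0-f\|\le\omega$ and Lipschitz constant $O(\omega)$. If $K\varepsilon>\omega$, then $g=f_0$ works. So assume that $K\varepsilon\le\omega$.

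*Step 1: the ingredients.* Since $f$ is locally bounded, there is a locally finite set $\{x_j\}\subset\mathbb R^n$ such that the points $(x_j,y_j)$, $y_j:=f(x_j)$, are $\varepsilon$-dense in $\operatorname{gph}f$.

Choose a polytope $P\subset(1+\varepsilon^2)\mathbb B$ circumscribed about $\mathbb B$. If $\xi$ is the outer unit normal of a facet containing $u$, then $\langle\xi,u\rangle=1$ and $\|\xi-u\|^2=\|u\|^2-1\le4\varepsilon^2$. Consequently
$$w-2\varepsilon u\in T_P(u)\quad\text{if }u\in\operatorname{bd}P,\ \|w\|\le1,\ \langle w,u\rangle\le0. \tag{4.1}$$

Apply Theorem 3.3 with $\theta=\varepsilon$ and put $h:=\varepsilon/M^2$. From now on $U$ denotes the rescaled mapping $U(\cdot/h)$, and $d_j:=h\,d_{x_j/h}(\cdot/h)$. We have
$$\|x-x_j\|-\varepsilon\le d_j(x)\le(1+\varepsilon)\|x-x_j\|+\varepsilon \tag{4.2}$$
and two kinds of directions:

(S) For $w\in T_P(U(x))$ there is $v$ with $U'(x;v)=w$, $\|v\|\le\varepsilon\|w\|$, and $|d_j'(x;v)|\le\varepsilon\|w\|$ for all $j$.

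(N) If $U(x)\in\operatorname{bd}P$ and $\|x-x_j\|\ge\varepsilon$, there is $v$ with $\|v\|\le1$, $U'(x;v)=0$, and $d_j'(x;v)=-1$.

*Step 2: the mapping $g$.* On the box $\|y-y_j\|_\infty\le6\omega$, $\|u\|_\infty\le2$, $-1\le d\le6$, put $b_j:=y_j-y$ and define the $C^1$ functions
$$r_j:=1-\big(a(x_j,u)-K\varepsilon\big)d-60\omega(d-2)_+^2,$$
$$\rho_j:=\langle b_j,u\rangle+\sqrt{r_j^2-\|b_j\|^2+\langle b_j,u\rangle^2},\qquad H_j:=y+\rho_ju.$$
They satisfy $\rho_j^2-2\rho_j\langle b_j,u\rangle+\|b_j\|^2=r_j^2$, that is,
$$\|H_j-y_j\|^2=r_j^2+\rho_j^2(\|u\|^2-1). \tag{4.3}$$
So for unit $u$, the point $H_j$ is where the ray from $y$ in the direction $u$ leaves the ball $y_j+r_j\mathbb B$. Directly from the formulas,
$$r_j,\rho_j=1+O(\omega),\qquad \nabla_u\rho_j,\ \partial_d\rho_j=O(\omega),\qquad\nabla_y\rho_j=O(1). \tag{4.4}$$

Let $\tilde\rho_j$ be an $\varepsilon$-interpolant of $\rho_j$, and let $\Pi$ be an $\varepsilon$-interpolant of $(s,u)\mapsto su$ on $[0,2]\times[-2,2]^m$. Set
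$$\rho(x):=\max_{j:\ \|x-x_j\|\le5}\tilde\rho_j\big(f_0(x),U(x),d_j(x)\big),\qquad g(x):=f_0(x)+\Pi(\rho(x),U(x)).$$
The arguments lie in the boxes by (a) and (4.2), and at these arguments $|\tilde\rho_j-r_j|\le14\omega$. Hence a term with $\|x-x_j\|\ge4$ is at most $1-34\omega$, while a term with $\|x-x_j\|\le\varepsilon$ is at least $1-26\omega$. The maximum can therefore be taken locally over a fixed finite set of indices.

Thus $g$ is piecewise affine, $\|g-f\|\le2$, and the Lipschitz constant of $g$ is $O(M/h)$.

*Step 3: reduction to contact points.* Fix $x$ and $e\in S$ with $a(x,e)>2K\varepsilon$. By (2.3) it suffices to find $v\in\mathbb B$ with $\langle e,g'(x;v)\rangle\ge a(x,e)-2K\varepsilon$. Since $a\le1$, we may assume that
$$\langle e,g'(x;v)\rangle\le\|v\|\quad\text{for all }v. \tag{4.5}$$
Put $u:=U(x)$. Each function with an index $i$ is evaluated below at $(f_0(x),u,d_i(x))$.

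For $w\in T_P(u)$ with $\|w\|\le2$, the direction $v$ from (S) gives $g'(x;v)=w+O(\omega)$ by (4.4). Thus $\langle e,w\rangle\le O(\omega)$ by (4.5). This excludes $u\in\operatorname{int}P$, where we could take $w=e$. So $u\in\operatorname{bd}P$, and (4.1) yields
$$e=u+O(\omega).$$
By (a) and (b) we also have
$$a(x',u')=a(x,e)+O(\varepsilon)\quad\text{if }\|x'-x\|\le5,\ u'=u+O(\omega). \tag{4.6}$$

Fix an index $j$ attaining the maximum $\rho(x)$, and put
$$e_1:=\frac{H_j-y_j}{\|H_j-y_j\|}=u+O(\omega).$$
Suppose that the vector $q:=(f_0,U,d_j)'(x;v)$ is $O(1)$. Then $\rho'(x;v)\ge\langle\nabla\rho_j,q\rangle-O(\varepsilon)$. The function $s\mapsto\langle e,u\rangle s-\varepsilon|s|$ is increasing, so the choice of $\Pi$ gives
$$\langle e,g'(x;v)\rangle\ge\langle e,DH_j\,q\rangle-O(\varepsilon). \tag{4.7}$$
Also, differentiating (4.3) and using $\|u\|^2-1=O(\varepsilon)$, we obtain
$$\langle e_1,DH_j\,q\rangle=\langle\nabla r_j,q\rangle+O(\varepsilon) \tag{4.8}$$
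for every $q=O(1)$ whose middle component is orthogonal to $u$.

*Step 4: comparison of $e$ and $e_1$.* Let $w\perp u$ and $\|w\|\le1$. Apply (S) to the vectors $\pm w-2\varepsilon u$. Then (4.5) and (4.7) give $\langle e,D_uH_j\,w\rangle=O(\varepsilon)$. By (4.8) and (b) we have $\langle e_1,D_uH_j\,w\rangle=O(\varepsilon/\omega)$.

Since $D_uH_j=I+O(\omega)$, the component of $e_1-e$ orthogonal to $u$ has norm at most $O(\varepsilon/\omega)+O(\omega)\|e_1-e\|$. Its component along $u$ is $O(\omega)\|e_1-e\|$, because $e_1-e$ is orthogonal to $e_1+e=2u+O(\omega)$. Therefore
$$e_1-e=O(\varepsilon/\omega). \tag{4.9}$$

*Step 5: we claim that $\|x-x_j\|\ge\varepsilon$.* Otherwise $d_j(x)=O(\varepsilon)$, so $r_j=1+O(\varepsilon)$ and $H_j=y_j+e_1+O(\varepsilon)$. Apply (c) at $(x_j,e_1)$ and approximate the resulting point of $\operatorname{gph}f$ by some $(x_i,y_i)$. Then $\|x-x_i\|\le1+2\varepsilon$ and, by (4.6),
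$$\|H_j-y_i\|\le1-a(x,e)+O(\varepsilon).$$
Moreover, $d_i(x)\le1+O(\varepsilon)<2$ and $0\le a(x_i,u)-K\varepsilon\le\omega$. Hence
$$r_i\ge1-a(x,e)+K\varepsilon-O(\varepsilon)\ge\|H_j-y_i\|+K\varepsilon-O(\varepsilon).$$

The quadratic $p(s):=s^2-2s\langle b_i,u\rangle+\|b_i\|^2$ has derivative in $[1,3]$ for $s=1+O(\omega)$. It satisfies $p(\rho_i)=r_i^2$ and, since $\|u\|\ge1$, also $p(\rho_j)\le\|H_j-y_i\|^2$. It follows that
$$\rho_i-\rho_j\ge\tfrac13\big(K\varepsilon-O(\varepsilon)\big)>2\varepsilon.$$
Thus $\tilde\rho_i>\tilde\rho_j$, contrary to the choice of $j$.

*Step 6: motion along the network.* By Step 5 we can take $v$ from (N). The corresponding vector is $q=(O(\omega),0,-1)$, so $DH_j\,q=O(\omega)$ by (4.4). Using (4.7), (4.9), (4.8), and (4.6) in turn, we get
$$\begin{aligned}\langle e,g'(x;v)\rangle&\ge\langle e_1,DH_j\,q\rangle-O(\varepsilon)\ge-\partial_dr_j-O(\varepsilon)\\&\ge a(x_j,u)-K\varepsilon-O(\varepsilon)\ge a(x,e)-2K\varepsilon.\end{aligned}$$
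This completes the proof. $\triangle$

## 5 Approximation with No Loss of Regularity

We now rescale Theorem 4.1 to obtain the main result.

**Theorem 5.1 (piecewise affine approximation with exact rates).** *Let $n\ge m+2$, and let $f\colon\mathbb R^n\to\mathbb R^m$ be continuous. There are piecewise affine mappings $f_k\to f$, converging uniformly on bounded sets, whose extended coderivative (2.1) satisfies (1.1). In particular,*
$$\ker\overline D^*f(x)=\ker D^*f(x)\quad\text{for all }x\in\mathbb R^n.$$

**Proof.** Since $\mu_f\ge0$ is l.s.c., there are continuous functions $0\le\alpha_1\le\alpha_2\le\dots$ on $\mathbb R^n\times S$ converging pointwise to $\mu_f$. We construct $f_k$ so that, for $\|x\|\le k$ and $e\in S$,
$$\|f_k(x)-f(x)\|\le\frac2k,\qquad\|x^*\|\ge\alpha_k(x,e)-\frac2k\ \text{ for all }x^*\in\widehat D^*f_k(x)(-e). \tag{5.1}$$
Then every element of $\overline D^*f(x)(-e)$ has norm at least $\alpha_l(x,e)$ for each $l$, and hence at least $\mu_f(x,e)$. Positive homogeneity and the inclusion $D^*f\subset\overline D^*f$ give (1.1). For $y^*=0$ both sides vanish.

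Fix $k$. Choose a smooth function $\alpha$ with compact support in $\{\|x\|<k+1\}\times\mathbb R^m$ such that $\alpha\le\alpha_k$ on $\mathbb R^n\times S$ and $\alpha\ge\alpha_k-1/k$ on $k\mathbb B\times S$. Composing $f$ with the projection onto $(k+1)\mathbb B$, we may assume that $f$ is uniformly continuous. The inequality $\alpha\le\mu_f$ remains valid.

Let $L\ge1$ bound $|\alpha|$ and $\|\nabla\alpha\|$. Put $\delta:=1/k$ and $\eta:=1/((C+1)k)$. For $\lambda>0$ set
$$\omega:=\frac1\delta\max\Big\{2L\lambda,\ \sup_{\|x-x'\|\le\lambda}\|f(x)-f(x')\|\Big\}.$$
Take $\lambda$ so small that $\omega\le\omega_0$ and $L(\lambda+2\omega)<\eta$. Define
$$F(\xi):=\frac{f(\lambda\xi)}\delta,\qquad a(\xi,u):=\frac\lambda\delta\big(\alpha(\lambda\xi,u)-\eta\big),\qquad\varepsilon:=\frac{\eta\lambda}\delta.$$
These data satisfy $|a|\le\omega$ and conditions (a) and (b) of Theorem 4.1.

To verify (c), fix $x=\lambda\xi$ and $e\in S$, and put $c:=\alpha(x,e)-\eta$ and $y:=f(x)+\delta e$. If $c\le0$, the point $\xi$ itself works. Let $c>0$. For $z\in x+\lambda\mathbb B$, the unit vector $e(z)$ in the direction $y-f(z)$ is within $2\omega$ of $e$. Hence
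$$\mu_f(z,e(z))\ge\alpha(x,e)-L(\lambda+2\omega)>c.$$
Lemma 2.1 gives $z\in x+\lambda\mathbb B$ with $\|y-f(z)\|\le\delta-c\lambda$, which is (c).

Let $g$ be the mapping provided by Theorem 4.1. Then $f_k(x):=\delta g(x/\lambda)$ satisfies (5.1). $\triangle$

The sequence in Theorem 5.1 depends only on $f$. It therefore serves all equations and composite problems involving $f$ at once.

**Corollary 5.2 (uniform regularity and absence of spurious multipliers).** *Let $n\ge m+2$, and let $f$ and $f_k$ be as in Theorem 5.1.*

*(i) If $0<c<\operatorname{cov}f(\bar x)$, there is $r>0$ such that all $f_k$ with $k$ large satisfy (2.2) for $\|x-\bar x\|\le r$ and $0<s\le r$.*

*(ii) Let $\varphi\colon\mathbb R^m\to(-\infty,\infty]$ be l.s.c. Suppose that $x_k\to\bar x$, $\varphi(f_k(x_k))\to\varphi(f(\bar x))<\infty$, and $x_k^*\in\partial(\varphi\circ f_k)(x_k)$ with $x_k^*\to0$. Then $\bar x$ satisfies the Fritz John condition for $\varphi\circ f$: there is a nonzero pair*
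$$(y^*,-\lambda)\in N\big((f(\bar x),\varphi(f(\bar x)));\operatorname{epi}\varphi\big)\quad\text{with}\quad0\in D^*f(\bar x)(y^*).$$

**Proof.** By (1.1) and compactness of $S$, there is $r>0$ with $\mu_{f_k}>c$ on $(\bar x+2r\mathbb B)\times S$ for large $k$. Lemma 2.1 gives (i).

For (ii) we use the chain rule with a Lipschitzian inner mapping [10, Theorem 10.49]. It says that either $0\in D^*f_k(x_k)(y^*)$ for a nonzero singular subgradient $y^*$ of $\varphi$ at $f_k(x_k)$, or $x_k^*\in D^*f_k(x_k)(y^*)$ for some $y^*\in\partial\varphi(f_k(x_k))$. In both cases there is a unit normal $(y_k^*,-\lambda_k)$ to $\operatorname{epi}\varphi$ at $(f_k(x_k),\varphi(f_k(x_k)))$ with $\lambda_kx_k^*\in D^*f_k(x_k)(y_k^*)$. A cluster point of these normals is a normal at the limit point and satisfies $0\in\overline D^*f(\bar x)(y^*)$. Now apply Theorem 5.1. $\triangle$

Theorem 5.1 gives no common Lipschitz bound for the approximations. The next result provides one at the price of an arbitrarily small loss in the rate. It also shows that global covering is stable in the sense of Hyers and Ulam.

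**Theorem 5.3 (covering at one scale implies closeness to a covering mapping).** *Let $n\ge m+2$ and $0<c<\kappa\le L$. Suppose that a mapping $f\colon\mathbb R^n\to\mathbb R^m$, not necessarily continuous, satisfies for one $\lambda>0$ and all $x$*
$$f(x+\lambda\mathbb B)\subset f(x)+L\lambda\mathbb B,\qquad f(x)+\kappa\lambda\mathbb B\subset f(x+\lambda\mathbb B)+\tfrac{\kappa-c}2\lambda\mathbb B.$$
*Then there is a piecewise affine mapping $g$ that covers at rate $c$ and satisfies $\sup\|g-f\|\le C_nL\lambda$, where $C_n$ depends only on $n$. The Lipschitz constant of $g$ is bounded in terms of $n,m,c,\kappa,L$, independently of $f$ and $\lambda$.*

**Proof.** Put $\delta:=L\lambda/\omega_0$ and apply Theorem 4.1 to $F(\xi):=f(\lambda\xi)/\delta$ with
$$\omega=\omega_0,\qquad a\equiv\frac{(\kappa+c)\omega_0}{2L},\qquad\varepsilon=\frac{(\kappa-c)\omega_0}{4CL}.$$
Conditions (a) and (b) are clear. For (c), choose $x'\in x+\lambda\mathbb B$ with $f(x')$ within $(\kappa-c)\lambda/2$ of $f(x)+\kappa\lambda e$. Then
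$$\|f(x)+\delta e-f(x')\|\le\delta-\tfrac{\kappa+c}2\lambda.$$
Rescaling the resulting mapping gives $g$ with $\|g-f\|\le2\delta$, the asserted Lipschitz bound, and $\mu_g\ge(\kappa+3c)/4>c$. By Lemma 2.1, $g$ covers at rate $c$. $\triangle$

Following [2], a Lipschitzian mapping that covers at a positive rate is called a *Lipschitz quotient*. A uniformly continuous $f$ is a *uniform quotient* if for each $s>0$ there is $s'>0$ with $f(x)+s'\mathbb B\subset f(x+s\mathbb B)$ for all $x$.

**Corollary 5.4 (approximation of quotient mappings).** *Let $n\ge m+2$ and $f\colon\mathbb R^n\to\mathbb R^m$.*

*(i) If $f$ is uniformly continuous and covers at rate $\kappa>c>0$, then it is a uniform limit of piecewise affine Lipschitz quotients covering at rate $c$. If $f$ is Lipschitzian, they can be chosen with a common Lipschitz constant.*

*(ii) If $f$ is a uniform quotient, then it lies within bounded distance of a piecewise affine Lipschitz quotient.*

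**Proof.** For (i), apply Theorem 5.3 with $\lambda\downarrow0$. Uniform continuity allows us to choose $L=L(\lambda)$ with $L\lambda\to0$, and $L$ can be kept fixed if $f$ is Lipschitzian. For (ii), take $\lambda=1$. $\triangle$

## 6 Limitations of the Approximation Theorem

First we recall why piecewise affine mappings cannot be replaced by smooth ones.

**Example 6.1 (smooth approxim'ations lose regularity).** Let $f(x):=|x_1|-|x_2|$ on $\mathbb R^n$, $n\ge2$. It covers at rate $1$. Suppose that smooth functions $g_k\to f$ uniformly satisfy $\|\nabla g_k\|\ge c>0$ on $2r\mathbb B$. Move the part $|x_2|\le r$ of the second coordinate axis for the time $r/2$ along $-\nabla g_k/\|\nabla g_k\|$. The resulting path meets the hyperplane $x_2=0$, where $f\ge0$. But $g_k\le o(1)-cr/2$ on the whole path, a contradiction. Since $r$ and $c$ are arbitrary, $0\in\overline D^*f(0)(1)$ for every smooth approximation.

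One might hope to strengthen (1.1) to the equality $\overline D^*f=D^*f$, or to drop all restrictions on the dimensions. Neither is possible.

**Theorem 6.2 (obstructions to piecewise affine approximation).** *For each $n\ge3$ there is a Lipschitzian function $f\colon\mathbb R^n\to\mathbb R$ with the following properties.*

*(i) No sequence of piecewise affine functions converging to $f$ uniformly near $0$ satisfies $\overline D^*f(0)=D^*f(0)$.*

*(ii) Let $F(x):=(f(x),x)\in\mathbb R^{n+1}$. No sequence of piecewise affine mappings converging to $F$ uniformly near $0$ satisfies $\ker\overline D^*F(0)=\ker D^*F(0)$.*

**Proof.** Write $x=(z,t)\in\mathbb R^{n-1}\times\mathbb R$ and denote dual vectors by $(p,s)$. Let $\zeta(\xi):=\operatorname{dist}(\xi;4\mathbb Z)-1$. Let $b$ be the continuous function that vanishes outside $[1/25,5]$ and has the slopes $1/4$, $1$, and $-21/100$ on $[1/25,1/5]$, $[1/5,1]$, and $[1,5]$, respectively. Set $f:=0$ for $t\le0$ and
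$$f(z,t):=3t+\sum_{k\in\mathbb Z}5^{-k}\,b(5^kt)\,\zeta(5^kz_{i(k)})\quad\text{for }t>0,$$
where $i(k)\in\{1,2\}$ has the parity of $k$. This function is Lipschitzian.

For $5^kt\in[1/5,1)$ only the terms $k-1$, $k$, $k+1$ contribute, and the right derivative in $t$ differs from $3+\zeta(5^kz_{i(k)})$ by at most $1/2$. In particular, Fréchet subgradients and supergradients have $3/2\le s\le9/2$ where $t>0$. Only the $k$th term involves $z_{i(k)}$, and its slopes have modulus at least $1/25$. So a subgradient with $\|p\|<1/25$ requires $\zeta(5^kz_{i(k)})=-1$, and hence $s\le5/2$. Likewise, a supergradient with $\|p\|<1/25$ has $s\ge7/2$.

At $t=0$ there are no supergradients, and subgradients have $p=0$ and $s\ge0$. They also have $s\le3$. Indeed, at $t=5^{-k}$ the sum equals $5^{-k}\big[\frac{21}{25}\zeta(5^kz_{i(k)})+\frac15\zeta(5^{k-1}z_{i(k-1)})\big]$, and it becomes negative after changing $z_{i(k)}$ by at most $2t$.

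With $D:=\{\|p\|\ge1/25,\ 3/2\le s\le9/2\}$ we conclude that
$$\partial f(0)\subset A:=D\cup\{3/2\le s\le5/2\}\cup\big(\{0\}\times[0,3]\big),$$
$$-\partial(-f)(0)\subset B:=D\cup\{7/2\le s\le9/2\}\cup\{0\}.$$
Note that $A\cap B=D\cup\{0\}$.

Suppose that $g_k\to f$ violates (i). Since $\overline D^*f(0)(0)=\{0\}$, the subgradients and supergradients of $g_k$ at points tending to $0$ are bounded. Their cluster points lie in $A$ and $B$, respectively.

Fix a small ball centered at $0$. For large $k$, uniform convergence forces $g_k$ to have pieces with $\partial_tg_k<1$ and pieces with $\partial_tg_k>1$ in this ball. Hence two pieces adjacent along a facet in the ball have gradients $q_k$ and $q_k'$ with last coordinates $\le1$ and $>1$. Near a relative interior point of this facet, $g_k$ is the maximum or the minimum of two affine functions. So the segment $[q_k,q_k']$ consists of subgradients or of supergradients.

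Shrinking the ball and passing to a subsequence, we get $q_k\to0$, $q_k'\to q'\in D$, and $[0,q']\subset A\cup B$. The point of this segment with $s=1$ has $p\ne0$, so it belongs to neither set. This proves (i).

Now suppose that $(f_k,\phi_k)\to F$ violates (ii). We have
$$\ker D^*F(0)=\{(\lambda,-q)\mid q\in\partial(\lambda f)(0)\},$$
and this set contains no nonzero vector with $\lambda=0$. By the coderivative criterion, $\phi_k$ is open on a fixed ball centered at $0$ for large $k$. Openness makes its affine pieces nonsingular, with determinants of one sign. Since $\phi_k$ is close to the identity, it has degree one over a smaller open ball. Thus generic points of that ball have exactly one preimage, and by openness so do all its points.

Consequently $g_k:=f_k\circ\phi_k^{-1}$ is piecewise affine and converges to $f$ uniformly near $0$. If $q\in\widehat\partial(\lambda g_k)(\phi_k(x))$, then $0\in\widehat D^*(f_k,\phi_k)(x)(\lambda,-q)$, because $\phi_k$ is locally Lipschitzian. Passing to the limit shows that $g_k$ violates (i), a contradiction. $\triangle$

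We do not know whether $n\ge m+2$ can be relaxed to $n\ge m+1$ or to $n\ge m$. The restriction enters our proofs only through Theorem 3.3.
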